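\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Remark}[Th]{Remark}

\newcommand{\BP}{\mathbb P}
\newcommand{\BE}{\mathbb E}
\newcommand{\Hn}{\mathcal H_0}

\begin{document}
\title{A Short Proof of the E-graphical Shortcut for Family-wise Error Rate Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed testing controls the family-wise error rate (FWER), but its definition involves exponentially many local tests. \citet{HL} showed that when the local tests average e-values with weights drawn from a directed acyclic graph, a polynomial-time recursion computes the closure exactly. Their proof uses two lemmas on sums over paths and two backward inductions. We derive the whole theorem from one linear equation, which says that the $\alpha$-budget is conserved as it moves through the graph. The equation writes the gap between any local e-value and the output of the recursion as a sum of nonnegative terms, and the minimizing subset can be read off from this sum. No path sums or inductions remain. The same identity gives a polynomial-time algorithm for graphs with arbitrary cycles. We also shorten the proof of their FWER bound for maxima of independent e-processes.
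\end{abstract}

\section{Introduction and Preliminaries}

\subsection{Family-wise error rate and closed testing}

Let $H_1,\dots,H_n$ be null hypotheses, and let $\Hn\subset[n]=\{1,\dots,n\}$ index the true ones. The FWER of a procedure is the probability that it rejects some $H_i$ with $i\in\Hn$. A closed test \citep{MPG} keeps this probability at most $\alpha$ by running a level-$\alpha$ local test of each intersection $H_I=\cap_{j\in I}H_j$, and rejecting $H_i$ only when all the local tests with $I\ni i$ reject. There are $2^{n-1}$ such sets, so a shortcut is needed unless $n$ is small. For p-values, the graphical approach of \citet{Bretz} supplies both a flexible family of weighted Bonferroni tests and a shortcut for their closure.

\subsection{E-values}

An e-value is a nonnegative statistic whose mean under the null is at most $1$. An e-process is a nonnegative adapted process $(e_t)$ that is an e-value at every stopping time. Under the null it satisfies Ville's inequality, $\BP(\sup_te_t\ge y)\le1/y$ for $y>0$ \citep{Ville}.

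Given e-values $e_1,\dots,e_n$ and fixed weights $w_j(I)\ge0$ with $\sum_{j\in I}w_j(I)\le1$, the local and adjusted e-values are
\begin{equation}\label{eq:adjusted}
e_I=\sum_{j\in I}w_j(I)e_j,\qquad e_i^*=\min_{I\ni i}e_I .
\end{equation}
The closed test rejects $H_i$ when $e_i^*\ge1/\alpha$. \citet{VW} studied equal weights, and \citet{HL} developed the general case. Since $\Hn$ is one of the sets in the minimum for every true null,
\begin{equation}\label{eq:closure}
\max_{i\in\Hn}e_i^*\le e_{\Hn}.
\end{equation}
As Hartog and Lei observe, their post-hoc and always-valid guarantees (their Theorems 2.3--2.5) follow at once from \eqref{eq:closure}, together with either $\mathbf 1\{x\ge1/\hat\alpha\}/\hat\alpha\le x$ or Ville's inequality. Those proofs leave nothing to shorten. The work lies in computing the minimum in \eqref{eq:adjusted}.

\subsection{Our contribution: a proof by conservation of budget}

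We take the main theorem of \citet{HL} to be their Theorem 6.4, which computes this minimum for the graphical weights of any directed acyclic graph (DAG). The only earlier proof we know is theirs. It expands the weights as sums over paths, regroups these sums by starting vertex (their Lemma 6.2), and regroups them again by first edge (their Lemma 6.3). It then proves a lower bound by backward induction, builds a candidate subset recursively, and shows by a second induction that the candidate attains the bound.

First, we replace all of these steps by one identity (Section~\ref{sec:dag}). The lower bound holds because each term of the identity is nonnegative, and it is attained because one explicit subset makes each term zero. The complete argument consists of the two short proofs in Appendix~\ref{app:dag}, which use no outside result. The identity does not involve an ordering of the vertices, so it also handles graphs with arbitrary cycles (Appendix~\ref{app:cycles}). Apart from Holm's graph and a class of nearly acyclic graphs, Hartog and Lei leave those to brute force.

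Second, we reprove their Theorem 3.1 on maxima of e-processes, which has the longest proof in their paper (Section~\ref{sec:pareto}). Factoring out the smallest of several Pareto variables removes the convolution estimates that make up much of that proof.

The tools are classical. Minimizing $e_I$ is an optimal stopping problem, and the recursion of Hartog and Lei is its Bellman equation \citep[cf.][]{Snell}. Our identity is the duality computation from the linear programming approach to Markov decision problems \citep{Manne}, and a form of it is known in reinforcement learning as the performance difference lemma \citep{KL}. What we add is its use in closed testing, where the dual variables on $I$ turn out to be the Bonferroni weights themselves. Earlier work on Pareto sums is discussed in Section~\ref{sec:minimum}.

\section{E-graphical approach for DAGs}\label{sec:dag}

\subsection{Revisiting the graphical weights}

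A graphical approach is specified by budgets $\alpha_j\ge0$ with sum $\alpha$, and by a matrix $Q=(q_{jk})$ with nonnegative entries and row sums at most $1$. The graph has an edge $j\to k$ when $q_{jk}>0$. Write $a_j=\alpha_j/\alpha$.

Consider a random walk that starts at $j$ with probability $a_j$. From $j$ it steps to $k$ with probability $q_{jk}$, and it is killed with the remaining probability. The \emph{$I$-walk} is this walk ended at its first visit to $I$, which may occur at time $0$. For $k\in I$, the graphical weight $w_k(I)$ is the probability that the $I$-walk ends at $k$ \citep[Section 6.1]{HL}. We treat $e_1,\dots,e_n$ as fixed numbers in $[0,\infty)$; Remark~\ref{rem:infinite} covers infinite values.

\begin{Def}
For $\ell\in[n]$, let $e_\ell^{(I)}$ be the value of $e_I$ when the whole budget starts at $\ell$, that is, when $a_\ell=1$.
\end{Def}

This is the quantity in Definition 6.1 of \citet{HL}, where the probability of ending at $k$ is written out as a sum over paths.

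\subsection{The dynamic program and the budget identity}

Suppose the graph is a DAG, labeled so that every edge goes from a smaller to a larger index. Fix $i$, and let $A_i$ consist of $i$ and the vertices with a path to $i$. Algorithm 4 of \citet{HL} sets $e_i^{(i)}=e_i$ and $e_j^{(i)}=0$ for $j\notin A_i$. It then computes
\begin{equation}\label{eq:algorithm}
e_j^{(i)}=\min\Big(e_j,\ \sum_kq_{jk}e_k^{(i)}\Big),\qquad j\in A_i\setminus\{i\},
\end{equation}
in decreasing order of $j$, and outputs $m_i=\sum_j\alpha_je_j^{(i)}$.

To compare $e_I$ with this output, we track the budget that passes through every vertex, including the vertices outside $I$.

\begin{Lemma}[Budget identity]\label{lem:budget}
For any graph and any $I\subset[n]$, let $x_j$ be the expected number of visits of the $I$-walk to $j$, counting its first and last positions. Suppose every $x_j$ is finite. Then for every $v\in\mathbb R^n$, with $c_j=\sum_kq_{jk}v_k$,
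\begin{equation}\label{eq:identity}
e_I-\sum_{j}a_jv_j=\sum_{j\in I}x_j\,(e_j-v_j)+\sum_{j\notin I}x_j\,(c_j-v_j).
\end{equation}
\end{Lemma}

\begin{Th}[\citealp{HL}, Theorem 6.4]\label{th:dag}
Suppose the graph is a DAG, and let $i\in[n]$. Then $e_\ell^{(I)}\ge e_\ell^{(i)}$ for all $\ell\in[n]$ and all $I\ni i$. The set
\[
I_i^*=\{j:e_j^{(i)}=e_j\}
\]
contains $i$ and gives equality for all $\ell$ at once. It minimizes $e_I$ over $I\ni i$, and $e_i^*=m_i/\alpha$.
\end{Th}

Intuitively, a unit of budget at $j$ is worth $e_j$ if it stays there and $c_j$ if it is passed on. For $j\ne i$, the recursion takes $v_j=e_j^{(i)}$ to be the smaller of the two. The right side of \eqref{eq:identity} then charges $I$ for each vertex at which it makes the more expensive choice, in proportion to the budget reaching that vertex. No charge is negative, and $I_i^*$ is charged nothing. Both results are proved in Appendix~\ref{app:dag}.

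For example, take the chain $1\to2\to3$ with unit edge weights, equal budgets, $(e_1,e_2,e_3)=(10,40,30)$ and $i=3$. Then $v=(10,30,30)$ and $e_3^*=70/3$. The set $I=\{2,3\}$ has $x=(1/3,2/3,1/3)$. It is charged $\frac13(30-10)$ for omitting vertex $1$ and $\frac23(40-30)$ for including vertex $2$, which gives $e_I=110/3$.

\begin{Remark}
The identity also describes every minimizer. A set $I\ni i$ is optimal exactly when each $j\neq i$ with $x_j>0$ lies in $I$ if $e_j<c_j$, and lies outside $I$ if $e_j>c_j$.
\end{Remark}

\section{Closed testing with independent pseudo e-values}\label{sec:pareto}

\subsection{The approximate FWER bound}

Now suppose each $H_j$ has an e-process $(e_{jt})$. The pseudo e-value $\tilde e_j=\sup_te_{jt}$ need not have mean at most $1$. Let $\tilde e_i^*$ be the result of using these in \eqref{eq:adjusted}, with weights that need not come from a graph. Let $Y_1,Y_2,\dots$ be independent Pareto variables with $\BP(Y_j\ge y)=1/y$ for $y\ge1$, and put
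\[
T_K(s)=\BP(Y_1+\dots+Y_K\ge s),\qquad B_K(\alpha)=T_K(K/\alpha).
\]

\begin{Th}\label{th:pareto}
Suppose there are $K\ge1$ true nulls and their e-processes are independent. Then for $\alpha\in(0,1)$,
\begin{equation}\label{eq:bound}
\BP\Big(\max_{i\in\Hn}\tilde e_i^*\ge\frac1\alpha\Big)\le B_K(\alpha)
=\alpha+\frac{K-1}{K}\alpha^2\log\frac1\alpha+O_K(\alpha^2).
\end{equation}
The same bound holds for the probability that the closed test applied to the running maxima $\sup_{s\le t}e_{js}$ ever rejects a true null. Moreover, for fixed $K$ and $\alpha\to0$,
\begin{equation}\label{eq:sharp}
B_K(\alpha)=\alpha+\frac{K-1}{K}\alpha^2\log\frac K\alpha+o(\alpha^2).
\end{equation}
\end{Th}

Apart from the refinement \eqref{eq:sharp}, this is Theorem 3.1 of \citet{HL}.

\subsection{Factoring out the minimum}\label{sec:minimum}

Two facts are needed: that equal weights are the worst case, and that $B_K$ has the stated expansion. Both come from the following first step of the representation of order statistics due to \citet{Renyi}.

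\begin{Lemma}\label{lem:minimum}
Let $J$ be uniform on $[K]$ and let $\BP(M\ge y)=y^{-K}$ for $y\ge1$, with $J,M,Y_1,\dots,Y_K$ independent. For any $w_1,\dots,w_K\ge0$,
\[
\sum_{j=1}^Kw_jY_j\ \overset{d}{=}\ M\Big(w_J+\sum_{j\ne J}w_jY_j\Big).
\]
\end{Lemma}

The first fact is a special case of Theorem 1 of \citet{CHWZ}. \citet{CHSZ} prove it for a larger class of distributions by conditioning on the smaller of two variables and using concavity. Our argument for this step is theirs, specialized to the Pareto law, where it needs no integration.

The new saving is in the expansion. Hartog and Lei write $T_K$ as a convolution, split the integral in two, and estimate the pieces separately. Lemma~\ref{lem:minimum} instead exhibits $s^KT_K(s)$ as an antiderivative, so the expansion for $K-1$ can be integrated term by term. For related expansions, see \citet{BM} and, with unequal weights, \citet[Theorem 4.2]{Liu}. The proofs are in Appendix~\ref{app:pareto}.

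\section{Conclusion and discussion}

The e-graphical shortcut rests on conservation of the $\alpha$-budget. Once the budget passing through excluded vertices is recorded alongside the weights, the lower bound and the minimizing subset both follow from \eqref{eq:identity}. Acyclicity serves only to keep the walk finite and to let \eqref{eq:algorithm} be solved in one pass. Appendix~\ref{app:cycles} dispenses with it, at a cost of $O(n^4)$ operations for all $n$ adjusted e-values. We do not know whether general graphs admit the $O(n^3)$ bound that holds for DAGs.

\appendix

\section{Proofs}

\subsection{Proofs of results in Section~\ref{sec:dag}}\label{app:dag}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:budget}}]
A visit to $k$ either starts the $I$-walk or follows a step from a vertex outside $I$. Hence
\[
x_k=a_k+\sum_{j\notin I}x_jq_{jk}.
\]
Multiplying by $v_k$ and summing over $k$ gives
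\[
\sum_ka_kv_k=\sum_kx_kv_k-\sum_{j\notin I}x_jc_j .
\]
A visit to $j\in I$ ends the walk, so $x_j=w_j(I)$ and $e_I=\sum_{j\in I}x_je_j$. Subtracting the last display from this equation gives \eqref{eq:identity}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:dag}}]
On a DAG no vertex is visited twice, so Lemma~\ref{lem:budget} applies. Take $v_j=e_j^{(i)}$. Then
\begin{equation}\label{eq:bellman}
v_i=e_i,\qquad v_j=\min(e_j,c_j)\quad\text{for all }j\ne i .
\end{equation}
For $j\in A_i$ this is the definition. For $j\notin A_i$, no edge from $j$ enters $A_i$, so $v_j=c_j=0$.

If $I\ni i$, then by \eqref{eq:bellman} every term on the right of \eqref{eq:identity} is nonnegative. The set $I_i^*$ contains $i$, and for it every term is zero, because $v_j=e_j$ on $I_i^*$ and $v_j=c_j$ off $I_i^*$. Therefore
\[
e_I\ \ge\ \sum_ja_je_j^{(i)}\ =\ e_{I_i^*}\qquad\text{for all }I\ni i .
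\]
Neither $v$ nor $I_i^*$ depends on the starting distribution $a$. Taking $a_\ell=1$ gives $e_\ell^{(I)}\ge e_\ell^{(i)}=e_\ell^{(I_i^*)}$, and taking $a_j=\alpha_j/\alpha$ gives $e_i^*=e_{I_i^*}=m_i/\alpha$.
\end{proof}

\begin{Remark}\label{rem:infinite}
To allow infinite e-values, with $0\cdot\infty=0$, apply the theorem to $\min(e_j,N)$ and let $N\to\infty$ through the integers. The quantities $e_I$, $e_\ell^{(I)}$ and $e_\ell^{(i)}$ increase to their untruncated values. Some set occurs as $I_i^*$ for infinitely many $N$, and this set attains the bounds in the limit.
\end{Remark}

\subsection{Proofs of results in Section~\ref{sec:pareto}}\label{app:pareto}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:minimum}}]
The variables $\log Y_j$ are independent standard exponentials. Their minimum is exponential with rate $K$, and its index is uniform and independent of it. Given both, the other $K-1$ variables exceed the minimum by independent standard exponentials, by memorylessness. Exponentiating gives the claim.
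\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:pareto}}]
Stochastic order is preserved by sums and products of independent nonnegative variables, as one sees by coupling through quantile functions. Label the true nulls $1,\dots,K$. By Ville's inequality, each null $\tilde e_j$ is stochastically at most $Y_j$. By \eqref{eq:closure}, a false rejection forces $\sum_{j\le K}w_j(\Hn)\tilde e_j\ge1/\alpha$, whether it uses the $\tilde e_j$ or the running maxima at some time. Increasing the weights until they sum to $1$, we see that it suffices to bound $\BP(\sum_{j\le K}w_jY_j\ge1/\alpha)$ when $\sum_jw_j=1$.

\smallskip
\noindent\emph{Equal weights are the worst case.} Lemma~\ref{lem:minimum} for two variables gives
\[
bY_1+b'Y_2\ \overset d=\ M\big(b+b'+W(Y_1-1)\big),
\]
where $M,W,Y_1$ are independent and $W$ equals $b$ or $b'$ with probability $1/2$ each. For $t>0$,
\[
\BP\big(W(Y_1-1)\ge t\big)=\frac12\Big(\frac b{b+t}+\frac{b'}{b'+t}\Big).
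\]
The function $b\mapsto b/(b+t)$ is concave on $[0,\infty)$. So moving two weights toward each other, with their sum fixed, makes the weighted sum stochastically larger. If the weights are unequal, move one above $1/K$ and one below $1/K$ toward each other until one of them equals $1/K$. After at most $K-1$ such moves all the weights equal $1/K$. This proves the bound $B_K(\alpha)$.

\smallskip
\noindent\emph{The expansion.} For $K\ge2$ and $s>0$, Lemma~\ref{lem:minimum} with unit weights gives $T_K(s)=\BE\,T_{K-1}(s/M-1)$. Since $s/M$ has density $Ku^{K-1}/s^K$ on $(0,s)$,
\begin{equation}\label{eq:antiderivative}
s^KT_K(s)=K\int_0^su^{K-1}T_{K-1}(u-1)\,du .
\end{equation}
We claim that, as $s\to\infty$,
\begin{equation}\label{eq:tail}
T_K(s)=\frac Ks+\frac{K(K-1)\log s}{s^2}+o(s^{-2}).
\end{equation}
We have $T_1(s)=1/\max(s,1)$, and \eqref{eq:antiderivative} then gives $T_2(s)=2/s+2\log(s-1)/s^2$ for $s\ge2$. For $K\ge3$, assume \eqref{eq:tail} for $K-1$. Using $(u-1)^{-1}=u^{-1}+u^{-2}+o(u^{-2})$, the integrand in \eqref{eq:antiderivative} is
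\begin{align*}
&(K-1)\big\{u^{K-2}+u^{K-3}+(K-2)u^{K-3}\log u\big\}+o(u^{K-3})\\
&\qquad=\frac{d}{du}\big\{u^{K-1}+(K-1)u^{K-2}\log u\big\}+o(u^{K-3}).
\end{align*}
The integral is therefore $s^{K-1}+(K-1)s^{K-2}\log s+o(s^{K-2})$, which proves \eqref{eq:tail}. Setting $s=K/\alpha$ gives \eqref{eq:sharp}. This implies the expansion in \eqref{eq:bound} for small $\alpha$, and that expansion is automatic for $\alpha$ bounded away from $0$.
\end{proof}

\section{Extension to graphs with cycles}\label{app:cycles}

The proof of Theorem~\ref{th:dag} needs only finite visit counts and a solution of \eqref{eq:bellman}. Both are available for any graph. Fix $i$ and delete the vertices outside $A_i$, killing the walk if it starts at or steps to one of them. Then proceed as follows.

\begin{enumerate}
\item Set $I=A_i$.
\item Compute $v_j=e_j^{(I)}$ for $j\in A_i$, and $c=Qv$.
\item If some $r\in I\setminus\{i\}$ has $c_r<e_r$, remove it from $I$ and return to Step 2. Otherwise output $\sum_{j\in A_i}a_jv_j$.
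\end{enumerate}

As a method for optimal stopping, this is policy iteration \citep{Howard}, and it is essentially the elimination algorithm of \citet{Sonin}. We are not aware of an earlier application to e-graphical tests.

\begin{Th}\label{th:cycles}
For any graph, the procedure above outputs $e_i^*$ and can be run in $O(n^3)$ arithmetic operations.
\end{Th}

\begin{proof}
No edge enters $A_i$ from outside. Hence $w_k(I)=w_k(I\cap A_i)$ for $k\in I\cap A_i$, so $e_I\ge e_{I\cap A_i}$, and the deletion does not change $e_i^*$. The remaining $a_j$ may sum to less than $1$, which does not affect Lemma~\ref{lem:budget}. Every remaining vertex has a path to $i$. So for $I\ni i$, the $I$-walk ends within $n$ steps with a probability bounded away from $0$, wherever it starts. Its length thus has a geometric tail, and every $x_j$ is finite.

In Step 2 we have $v_j=e_j$ on $I$, and conditioning on the first step gives $v_j=c_j$ off $I$. Suppose $r$ is removed. Apply \eqref{eq:identity} to this $v$ and the set $I\setminus\{r\}$, with the walk started at $\ell$. Only the term $j=r$ survives:
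\[
e_\ell^{(I\setminus\{r\})}-v_\ell=x_r(c_r-e_r)\le0 .
\]
Thus each $v_j$ starts at $e_j$ and never increases. On termination, $v_j=c_j\le e_j$ off $I$, while $v_j=e_j\le c_j$ on $I\setminus\{i\}$ and $v_i=e_i$. This is \eqref{eq:bellman}, so the proof of Theorem~\ref{th:dag} shows that the output is $e_i^*$.

For the cost, let $Q_I$ be $Q$ with the rows in $I$ set to zero. The matrix of expected visits is $G=\sum_{t\ge0}Q_I^t=(\mathrm{Id}-Q_I)^{-1}$, and $v_\ell=\sum_{k\in I}G_{\ell k}e_k$. Initially $G=\mathrm{Id}$. Removing $r$ restores the row $q_r$ of $Q$. If $g_r$ is column $r$ of $G$, the Sherman--Morrison formula gives the new inverse as
\[
G+\frac{g_r\,(q_rG)}{1-q_rg_r}.
\]
The denominator is nonzero, being the ratio of the determinants of the invertible matrices $\mathrm{Id}-Q_{I\setminus\{r\}}$ and $\mathrm{Id}-Q_I$. Each round therefore costs $O(n^2)$ operations, and there are at most $n$ rounds.
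\end{proof}

\end{document}
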